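# Approximate Nonlinear Resource Allocation under Total Asynchronism with Polylogarithmically Many Messages per Arc

Claude

*Autonomous unpublished manuscript*

**Abstract—** The asynchronous RAP Auction of Bangla and Castañón allocates substitutable resources under unbounded delays, but its analysis gives no bound on the number of bids. We give an auction for networks in which tasks may also need complementary resources and produce resources for one another, even in cycles. Each task has a concave utility on a compact convex set of plans that includes doing nothing, and solves its local subproblems exactly. Supplies, flows and utilities are scaled to be at most one, and the nodes know a bound $n$ on the number of arcs. Under every schedule, each arc carries $O(\varepsilon^{-3}\log^5(n/\varepsilon\delta))$ messages. The use of a resource with total supply $S$ never exceeds $(1+2\varepsilon)(S+\delta)$. If messages are eventually delivered, the final utility is at least $(1-\varepsilon)\mathrm{OPT}-\delta$. There is no coordinator or synchronizer. If some nodes or arcs stop, the others reach the corresponding guarantee with the stopped flows held fixed.

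## I. INTRODUCTION

A nonlinear resource allocation problem (RAP) asks how to divide several resources among tasks whose returns depend nonlinearly on what they receive. The subject began with Koopman [3], and Luss and Gupta [4] treated several resources. In the classical model a task values only a weighted sum of its resources. This makes the problem a concave generalized flow, for which polynomial centralized algorithms exist [5]. Many allocation problems lack this structure. A mission may need a sensor and a vehicle together, and the output of one plant may be the input of another.

Bangla and Castañón gave an auction for the classical model [1]. They then proved that it terminates under total asynchronism [2], the model of [6] in which delays have no bound. Their proof uses the fact that prices move in one direction, which depends on resources being substitutes. Two questions remain. Can general allocation problems be solved by nodes that do not wait for each other? How much communication does this take?

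Strong communication bounds are known for packing and covering linear programs, whose coefficients are nonnegative. These can be approximated in polylogarithmically many synchronous rounds [7]–[11]. A synchronizer [12] runs the distributed versions with polylogarithmically many messages per arc, but one silent node then halts its whole connected component. Asynchronous price adjustment has been analyzed for particular Fisher markets [13]. Bhattacharya, Kiss and Saranurak [14] maintain approximate solutions of packing and covering programs under one-directional updates in nearly linear total time, using a central processor.

We give an auction for bounded concave allocation problems with complements, production and cycles. For fixed $\varepsilon$ and inverse-polynomial $\delta$, every arc carries polylogarithmically many messages over the whole execution. The bound does not depend on delays, starting times, diameter or smoothness. Resource constraints hold up to a relative error $2\varepsilon$ and a small additive error. At every moment the allocation is nearly optimal with respect to changes on the arcs whose messages have arrived.

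We know of no published method with such a bound per arc for general networks, even a synchronous one. For packing programs, where synchronous methods depend better on $\varepsilon$, we know of none that combines such a bound with progress under arbitrary stalls. We also show that, unless EXP = PSPACE, the general result cannot come from synchronizing a fast parallel algorithm.

The main difficulty is that prices and flows must move in both directions. A potential function bounds the total value traded, but a flow of small value may still reverse very often, and no node knows which values are small. We therefore let friction grow with use. Each downward bid raises an exit fee on its arc, and each price broadcast makes that price harder to move. Geometric growth limits the number of messages. The trades that cause the growth produce far more utility than the final friction can cost.

Several ingredients are borrowed. Exponential penalties and small multiplicative steps come from [7], [8], [10]. Charging stale information to progress made elsewhere appears in [13], and [15] bounds the effect of delay through the outstanding updates. Price functions whose liquidity grows with trade are used by automated market makers [16], [17]. Our price spread plays the role of the substantive bids of [2]. What we add is the use of growing friction to bound communication on each arc.

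Section II formulates the problem and an approximate optimality condition. Section III describes the auction, and Section IV proves its guarantees. Section V treats exact feasibility and parallel time, and Section VI concludes.

## II. NONLINEAR RESOURCE ALLOCATION

Let $G=(W,T,E)$ be a bipartite graph without isolated nodes, and let $n\ge|E|$. Each source $i\in W$ manages one resource with initial supply $s_i$. The nodes in $T$ are tasks. Write $E_i$ and $E_j$ for the arcs at source $i$ and task $j$.

An arc $e=(i,j)$ has a flow $x_e$ and a sign $\chi_e$. The sign is $+1$ if $j$ consumes the resource and $-1$ if $j$ produces it. The *plan* of task $j$ is $x_j=(x_e)_{e\in E_j}$. Define

$$D_i(x)=\sum_{e\in E_i,\ \chi_e=1}x_e,\qquad S_i(x)=s_i+\sum_{e\in E_i,\ \chi_e=-1}x_e .$$

The problem is

$$\text{maximize } u(x)=\sum_{j\in T}u_j(x_j)\quad\text{subject to}\quad D_i(x)\le S_i(x)\ \ \forall i,\qquad x_j\in X_j\ \ \forall j. \tag{1}$$

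*Assumption 1:* Each $s_i$ lies in $[0,1]$. Each $X_j\subset[0,1]^{E_j}$ is compact and convex and contains $0$. Each $u_j$ is continuous and concave on $X_j$, with $u_j(0)=0$ and $u_j\le1$.

We assume this throughout and denote the optimal value by OPT. The upper bounds are a choice of units. Only task $j$ needs to know $X_j$ and $u_j$. When each $X_j$ is a segment and each $u_j$ is linear, (1) includes, after scaling, every linear program $\max\{c^{\top}t: Ht\le s,\ 0\le t\le\bar t\}$ with $s\ge0$. The entries of $H$ and $c$ may have any signs.

Fix $0<\varepsilon\le1/10$ and $0<\delta\le1$, and set

$$\omega=\frac{\delta}{100n},\quad L=\ln\frac1{\varepsilon\omega},\quad K=\frac{10L}{\varepsilon},\quad \sigma=\frac1{20K},\quad \eta=\frac{\sigma}{100K},\quad \kappa=\frac{\sigma^2}{200LK}.$$

Then $e^L\ge1000n$, $L>6$ and $K>600$.

Each source keeps a *booked flow* $y_e\in[0,1]$ for each of its arcs, and a weight $g>0$. Omitting the source index, put

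$$D=D_i(y),\quad A=S_i(y)+\delta,\quad r=D/A,\quad \rho=\max\{r,1+\varepsilon\},$$

$$z=(1+3\varepsilon)A-D,\qquad \alpha=\omega e^{K(\rho-1-\varepsilon)}.$$

Note that $A\ge\delta$ and $\sum_iA_i\le3n$. The source is *safe* if $r\le1+2\varepsilon$, in which case $\varepsilon A\le z\le4n$. Its prices for consumers and producers are

$$p^+=\alpha+\frac gz,\qquad p^-=\Big(\rho-\frac1K\Big)\alpha+(1+3\varepsilon)\frac gz .$$

We write $p_e$ for $p^+$ or $p^-$, according to the sign of $e$. Define also

$$\Phi=\alpha A\Big(r-\rho+\frac1K\Big),\qquad B=\ln\frac{4n}{z},\qquad M=\frac{p^+A}{K}.$$

The function $\Phi$ is linear in $(D,A)$ for $r\le1+\varepsilon$ and equals $\alpha A/K$ for $r\ge1+\varepsilon$. Differentiating in the two regions gives

$$\frac{\partial(\Phi+gB)}{\partial y_e}=\chi_ep_e. \tag{2}$$

A safe source has $0\le B\le L$ and satisfies

$$(1+\varepsilon/2)p^+\le p^-\le1.3p^+,\qquad \sum_{e\in E_i}(y_e+\omega)\le D+A\le2.2A, \tag{3}$$

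$$p^-A-p^+D=g-\Phi,\qquad M\le\Phi+g+2\omega A, \tag{4}$$

$$\Big|\frac{\partial\ln p^\pm}{\partial y_e}\Big|\le\min\Big\{\frac{2K}{A},\ \frac{40Lp^+}{g}\Big\}. \tag{5}$$

Relations (3) and the identity in (4) follow from the definitions. For the inequality in (4), note that $\alpha A/K-\Phi=\omega A(\rho-r)\le2\omega A$ and $gA/(zK)\le g/(\varepsilon K)\le g$.

For (5), in which derivatives are one-sided at $r=1+\varepsilon$, it suffices to bound the logarithmic derivative of each positive term of $p^\pm$.

- The terms containing $\alpha$ are constant for $r<1+\varepsilon$. Otherwise $z\le2\varepsilon A$, and $|\partial r/\partial y_e|\le1.2/A$ gives the bound $1.2(K+1)/A\le2K/A\le40L/z$.
- The terms containing $g$ have the bound $1.3/z$, which is at most both $2K/A$ and $40L/z$.

Since $1/z\le p^+/g$, this proves (5).

Given a quoted price $q_e>0$ and an *exit fee* $h_e>0$, define the *charge* for changing $x_e$ by $\Delta$ as

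$$c_e(\Delta)=\chi_eq_e\Delta+\sigma q_e|\Delta|+\frac{h_e\max\{-\Delta,0\}}{y_e+\omega}. \tag{6}$$

Charges only guide decisions and are not subtracted from $u$. The function $c_e$ is subadditive and positively homogeneous.

For $F\subset E$, an *$F$-alternative* to $x$ is a vector $x^*\in\prod_jX_j$ that agrees with $x$ outside $F$ and satisfies $D_i(x^*)\le S_i(x^*)$ at every source where it differs from $x$. Every feasible solution of (1) is an $E$-alternative.

*Proposition 1:* Let $x\in\prod_jX_j$. Suppose that every source is safe, that

$$|x_e-y_e|\le\eta(y_e+\omega)\quad\forall e\in E, \tag{7}$$

and that $|\ln(q_e/p_e)|\le2\sigma$ for all $e\in F$. Suppose also that

$$u_j(x_j')-u_j(x_j)\le\sum_{e\in E_j\cap F}c_e(x_e'-x_e) \tag{8}$$

for every task $j$ and every $x'_j\in X_j$ that agrees with $x_j$ outside $F$. Then every $F$-alternative satisfies

$$u(x^*)-u(x)\le2\sum_ig_i+2\sum_eh_e+6\omega n .$$

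*Proof:* Add (8) over all tasks with $x'=x^*$. The fee term of arc $e$ is at most $2h_e$ by (7). Group the other terms by source. A source where no flow differs contributes zero.

At any other source, use $e^{2\sigma}-1+\sigma e^{2\sigma}\le4\sigma$ and $|x^*_e-x_e|\le x^*_e+x_e$. Its contribution is at most

$$\big[(1+4\sigma)p^+D_i(x^*)-(1-4\sigma)p^-S_i(x^*)\big]+\big[(1+4\sigma)p^-S_i(x)-(1-4\sigma)p^+D_i(x)\big].$$

The first bracket is nonpositive by (3), since $D_i(x^*)\le S_i(x^*)$ and $\sigma\le\varepsilon/1000$. By (3) and (7),

$$|D_i(x)-D|\le2.2\eta A,\qquad |S_i(x)+\delta-A|\le2.2\eta A. \tag{9}$$

Hence, by (4), the second bracket is at most

$$p^-A-p^+D+11\sigma p^+A\le g-\Phi+M\le2g+2\omega A .$$

Summing over sources and using $\sum_iA_i\le3n$ completes the proof. ∎

## III. ASYNCHRONOUS AUCTION WITH GROWING FRICTION

In this auction tasks bid and sources set prices, which reverses the roles in [2]. Booked flows take the values

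$$\ell_k=\omega\big((1+\eta)^k-1\big),\qquad k=0,1,\dots,$$

so that $\ell_{k+1}-\ell_k=\eta(\ell_k+\omega)$. There are two kinds of message.

- A *bid* on arc $e$ names an index $k$ and asks the source to book $\ell_k$.
- A *quote* on arc $e$ gives the current $p_e$ and the index of the current $y_e$.

Messages are numbered in each direction on each arc. A node accepts a message only if it is newer than all those it has accepted on that arc.

Task $j$ stores its plan. For each arc it also stores the last accepted price $q_e$, the last index bid $k_e$, the fee $h_e$, and whether the arc is *locked*. A source stores its booked flows, its weight $g$, and reference prices $\bar p^\pm$.

Initially $x=y=0$, $k_e=0$, $h_e=g=\omega$, and all arcs are locked. When a source starts, it sets $\bar p^\pm=p^\pm$ and sends a quote on each arc.

**Bidding Procedure** (task $j$ accepts a quote):

1. Store the quoted price. If the quoted index equals $k_e$ for that arc $e$, unlock the arc.
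2. Give each locked arc the window $\{x_e\}$. Give each unlocked arc the window $[\ell_{k_e-1},\ell_{k_e+1}]$, or $[0,\ell_1]$ if $k_e=0$.
3. Replace $x_j$ by a maximizer of
$$u_j(x'_j)-\sum_{e\in E_j\text{ unlocked}}c_e(x'_e-x_e)$$
over the plans $x'_j\in X_j$ that lie in all the windows.
4. For each unlocked arc with $x_e=\ell_k$ for some $k\ne k_e$:
   a) if $k<k_e$, multiply $h_e$ by $1+\kappa$;
   b) set $k_e=k$, lock the arc, and send the bid $k$.

**Allocation Procedure** (source $i$ accepts the bid $k$ on arc $e$):

1. Book $y_e=\ell_k$ and recompute $p^\pm$.
2. If $|\ln(p^+/\bar p^+)|\ge\sigma$ or $|\ln(p^-/\bar p^-)|\ge\sigma$, *broadcast*: multiply $g$ by $1+\kappa$, recompute $p^\pm$, set $\bar p^\pm=p^\pm$, and send a quote on every arc.
3. Otherwise send a quote on $e$ only.

Between a bid and its booking, every quote that the task can accept on that arc shows the previous index. An arc therefore unlocks only after its bid is booked, and it has at most one unbooked bid. In particular $y_e=\ell_{k_e}$ on an unlocked arc, so the task can evaluate (6).

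A lock holds only one flow fixed. The task goes on adjusting its other flows, and the source goes on serving its other tasks.

## IV. VALIDITY AND CONVERGENCE

An *event* is the start of a source or one execution of a procedure at one node. An execution of the auction is any sequence of events in which messages are accepted only after they are sent. Nodes may start late or stop for good, and messages may be delayed, lost, duplicated or reordered. A stopped task keeps its last plan. We count each numbered message once, however often a link retransmits it.

Progress on an arc requires some communication on it. We call an arc *live* if it satisfies the following assumption.

*Assumption 2:* The source of the arc eventually starts. In each direction, the last message sent on the arc, if there is one, is eventually accepted.

An arc is *settled* at a given time if it is unlocked and its task has accepted the latest quote sent on it.

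**Theorem 1:** Under Assumption 1, with $0<\varepsilon\le1/10$ and $0<\delta\le1$, every execution has the following properties.

(a) At all times $x_j\in X_j$ for every task, and $D_i(x)\le(1+2\varepsilon)(S_i(x)+\delta)$ for every source.

(b) Each arc carries at most $18L/\kappa=O(\varepsilon^{-3}\log^5(n/\varepsilon\delta))$ messages.

(c) After every event, if $F$ is the set of settled arcs, every $F$-alternative $x^*$ satisfies
$$u(x)\ge u(x^*)-\varepsilon|u(x^*)|-\delta .$$

(d) After finitely many events $x$ stops changing and every live arc is settled. If all arcs are live, the final utility is at least $(1-\varepsilon)\mathrm{OPT}-\delta$.

The proof rests on the inequality

$$\frac12\sum_iM_i+K\sum_i(g_i-\omega)+K\sum_e(h_e-\omega)\le u(x)+L\delta. \tag{10}$$

Lemma 1 below establishes it as long as all sources have been safe. For the analysis we regard a booking as a continuous change of $y_e$ from its old value to its new one, with $g$ fixed.

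*Proposition 2:* Every source is always safe. Relations (7) and (10), and part (a) of Theorem 1, hold after every event.

*Proof:* The windows ensure (7), and Step 3 of the Bidding Procedure keeps $x_j\in X_j$. We show by induction that every source has always been safe and has $r<1+1.5\varepsilon$ between events. Initially $r=0$.

A booking changes $y_e$ by at most $\eta(y_e+\omega)\le2.2\eta A$. Throughout it, therefore,

$$r\le\frac{1+1.5\varepsilon+2.2\eta}{1-2.2\eta}\le1+2\varepsilon. \tag{11}$$

So Lemma 1 applies after the event. Since $u(x)\le n$, it gives $M_i\le2(n+L)\le4e^L$.

If $r\ge1+1.5\varepsilon$ at that source, then $\alpha\ge\omega e^{5L}$. As $\omega,\delta\ge e^{-L}$ and $K\le Le^L/10$, we would have

$$M_i\ge\omega\delta e^{5L}/K\ge10e^{2L}/L>4e^L .$$

This contradiction completes the induction. By (9), the middle expression in (11) also bounds $D_i(x)/(S_i(x)+\delta)$, which proves (a). ∎

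*Proposition 3:* Each arc carries at most $18L/\kappa$ messages.

*Proof:* By (10), every $g_i$ and $h_e$ stays below $\omega+(n+L)/K\le e^L$. Each starts at $\omega\ge e^{-L}$, so it is multiplied by $1+\kappa$ at most $3L/\kappa$ times. This bounds the broadcasts of a source and the downward bids on an arc.

Every level that is bid satisfies $\ell_k\le1$, so $k\le2L/\eta\le L/\kappa$. An arc thus has at most $4L/\kappa$ upward bids and $7L/\kappa$ bids in all. Apart from the first, each quote on it answers one of these bids or belongs to a broadcast. The total is at most $17L/\kappa+1$. ∎

*Proof of Theorem 1:* Parts (a) and (b) are Propositions 2 and 3. For (c) we check the remaining hypotheses of Proposition 1.

Between events, the prices of a source are within a factor $e^\sigma$ of its reference prices. The latest quote on an arc was sent under the current reference prices. Hence $|\ln(q_e/p_e)|\le2\sigma$ on settled arcs.

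Relation (8) is trivial for a task with no settled arc. For any other task, consider its latest run of the Bidding Procedure. Each arc now settled was unlocked in that run, had its present quote and fee, and did not trigger a bid. Its flow is therefore inside its window, or is zero with window $[0,\ell_1]$.

Let $x'_j\in X_j$ agree with $x_j$ outside $F$. For small $t>0$, the plan $x_j+t(x_j'-x_j)$ was a candidate in Step 3. Concavity, the optimality of $x_j$, and the subadditivity and homogeneity of the charges give

$$t\big(u_j(x'_j)-u_j(x_j)\big)\le u_j\big(x_j+t(x'_j-x_j)\big)-u_j(x_j)\le t\sum_{e\in E_j\cap F}c_e(x'_e-x_e).$$

This is (8). Proposition 1 and (10) now yield

$$u(x^*)\le u(x)+\frac2K\big(u(x)+L\delta\big)+10\omega n\le\Big(1+\frac2K\Big)u(x)+\delta .$$

Since $2/K\le\varepsilon$, part (c) follows.

By (b) there are finitely many events. On a live arc the last bid, if any, is booked, and the last quote is accepted. That quote shows the last index bid, so the arc ends settled. Taking $x^*$ optimal when all arcs are live proves (d). ∎

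*Lemma 1:* Suppose that all sources have been safe up to the end of some event, including during bookings. Then (10) holds at that time.

*Proof:* Keeping the current plan is always allowed in Step 3 and has charge zero. Each move therefore gains at least its charge in utility, and

$$u(x)\ge\text{the sum of all charges so far}. \tag{12}$$

We bound this sum from below. Define the *turnover* of source $i$ as $\tau_i=\int p^+|dy|$, taken over all its bookings.

*1) Broadcasts.* Between consecutive settings of the reference prices, $g$ is constant and one of $\ln p^\pm$ changes by at least $\sigma$. By (5), this takes turnover at least $\sigma g/(40L)$. The broadcast then adds $\kappa g$ to $g$. Summing gives $g_i-\omega\le40L\kappa\tau_i/\sigma$, that is,

$$\sigma\tau_i\ge5K(g_i-\omega). \tag{13}$$

*2) Price variation.* Let $dv_i=|dp^+|+|dp^-|$, including the jumps at broadcasts. During bookings, (3) and (5) give $A\,dv_i\le4.6K\,d\tau_i$. An increase $\Delta g$ of the weight contributes at most $2.3\Delta g/\varepsilon$ to $\int A\,dv_i$. By (13) these contributions total at most $0.4K\tau_i$. Thus

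$$\int A\,dv_i\le5K\tau_i. \tag{14}$$

*3) Stale quotes.* Fix an arc $e$ at source $i$. The completed bookings on $e$ divide the execution into disjoint *periods*. Each period except the last ends with a booking, which we count as part of it.

Consider a period $I$ that starts with $y_e=\ell_k$, and put $w=\eta(\ell_k+\omega)$. Let $\xi_0=0,\xi_1,\dots,\xi_m$ be the successive values of $x_e-\ell_k$ in $I$. They satisfy $|\xi_t|\le w$. Let $q_t$ be the quote used in the move from $\xi_{t-1}$ to $\xi_t$.

The arc is locked until a quote sent in $I$ arrives, and quotes are accepted in order. Hence $q_1,\dots,q_m$ are values taken by $p_e$ in $I$, in chronological order, before any closing booking.

If $I$ ends with a booking, let $q_{m+1}$ be the mean of $p_e$ over that booking. By continuity, $p_e$ takes this value during the booking. In the last period, let $q_{m+1}$ be the current $p_e$. Summation by parts gives

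$$\Big|\sum_{t=1}^mq_t(\xi_t-\xi_{t-1})-q_{m+1}\xi_m\Big|=\Big|\sum_{t=1}^m(q_t-q_{t+1})\xi_t\Big|\le w\,v_i(I).$$

Apply $|\xi_t-\xi_{t-1}|\ge\operatorname{sgn}(\xi_m)(\xi_t-\xi_{t-1})$ to the second term of (6). The first two terms of (6), summed over $I$, are then at least

$$\chi_eq_{m+1}\xi_m+\sigma q_{m+1}|\xi_m|-2w\,v_i(I). \tag{15}$$

If $I$ ends with a booking, that booking changes $y_e$ by $\xi_m$. By (2), the first term of (15) is the resulting change in $\Phi+gB$. The second is at least $\sigma$ times the turnover of the booking, because $p_e\ge p^+$.

In the last period, the first two terms of (15) total at least $-wp_e$. By (3), the sum of these losses over $E_i$ is at most $3\eta p^+A\le M_i/2$.

It remains to sum the third term. Throughout $I$ we have $w\le\eta(1+\eta)(y_e+\omega)$. Since the periods of an arc are disjoint, (3) and (14) give

$$\sum_{e\in E_i}\sum_I2w\,v_i(I)\le5\eta\int A\,dv_i\le25\eta K\tau_i=\frac{\sigma\tau_i}{4}.$$

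The lengths of the periods, and hence the delays, do not enter this bound.

*4) Telescoping.* The changes of $\Phi$ over all bookings at $i$ total at least its current value $\Phi_i$, since $\Phi$ starts negative. The changes of $gB$ over bookings total

$$g_iB_i-\omega B_i^{\text{initial}}-\sum_{\text{broadcasts}}B\,\Delta g\ \ge\ -Lg_i,$$

because $0\le B\le L$. By Step 3, the charges on $E_i$ other than fees are therefore at least

$$\Phi_i-Lg_i-\tfrac12M_i+\tfrac34\sigma\tau_i .$$

By (4), (13) and $L+1\le K$, this is at least

$$\tfrac12M_i+K(g_i-\omega)-(L+1)\omega-2\omega A_i. \tag{16}$$

*5) Fees.* Before a downward bid from level $k$, the flow has fallen within that period by a net amount $\eta(\ell_k+\omega)/(1+\eta)$, with $h_e$ fixed. The fees in the period are thus at least $\eta h_e/2$, and the bid adds $\kappa h_e$ to $h_e$. Since $\eta/(2\kappa)=L/\sigma\ge K$, the fees on $e$ total at least $K(h_e-\omega)$.

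Insert these fees and (16) into (12). The negative terms total at most $(L+7)\omega n\le L\delta$, which proves (10). ∎

## V. EXACT FEASIBILITY AND PARALLEL TIME

In any network, the relative error can be moved from the constraints to the benchmark. Run the auction with all initial supplies and outputs divided by $1+2\varepsilon$. Then $D_i(x)\le S_i(x)+1.2\delta$ at all times, and the utility is compared with plans satisfying $(1+2\varepsilon)D_i(x^*)\le S_i(x^*)$.

In acyclic networks, both errors can be removed from the constraints. A network has *$d$ stages* if its tasks have labels $l(j)\in\{1,\dots,d\}$ such that every consumer of a resource has a larger label than every producer of it.

*Corollary 1:* Suppose that the network has $d$ stages and that all $u_j\ge0$. Suppose each task knows its label and its part of some $x^\circ\in\prod_jX_j$ with $D_i(x^\circ)+\delta/\varepsilon\le S_i(x^\circ)$ for all $i$. Then

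$$\hat x_j=(1-\varepsilon)(1+2\varepsilon)^{-l(j)}x_j+\varepsilon x^\circ_j$$

is feasible for (1) at all times. If all arcs are live, its final utility is at least $(1-(2d+2)\varepsilon)\mathrm{OPT}-\delta$.

*Proof:* The plan $\hat x_j$ is a convex combination of $x_j$, $x_j^\circ$ and $0$. Let $\tilde x_j=(1+2\varepsilon)^{-l(j)}x_j$. A resource without consumers needs no check. Otherwise let $l$ be the least label of a consumer of resource $i$. Theorem 1(a) gives

$$D_i(\tilde x)\le(1+2\varepsilon)^{1-l}(S_i(x)+\delta)\le S_i(\tilde x)+\delta .$$

The slack of $x^\circ$, taken with weight $\varepsilon$, covers this excess. By concavity, $u(\hat x)\ge(1-\varepsilon)(1+2\varepsilon)^{-d}u(x)$, and Theorem 1(d) gives the bound. ∎

The RAP of [2] has gains $c_{ij}$ and nonincreasing closed convex costs $f_j$. Measure each flow as a fraction of its source's supply, and take

$$u_j(x_j)=\frac1V\Big(f_j(0)-f_j\Big(\sum_ic_{ij}s_ix_{ij}\Big)\Big),$$

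where $V$ is any known bound on the cost reduction of a single task. Corollary 1 applies with $d=1$, $x^\circ=0$ and $\delta\le\varepsilon$. Unused supply can be assigned arbitrarily. With all arcs live, the auction obtains a fraction $1-4\varepsilon$ of the optimal cost reduction, less $\delta V$. The gains and the slopes of the costs do not otherwise affect the message bound.

We next show that the dependence on event-driven communication is hard to avoid. The usual synchronizer sends a message on every arc in every round, so it matches Theorem 1(b) only for methods that use polylogarithmically many rounds.

*Proposition 4:* Consider explicit rational instances of (1) in which each $X_j$ is a segment and each $u_j$ is linear. Unless EXP = PSPACE, no uniform parallel algorithm with polynomially many processors finds an $x$ satisfying Theorem 1(a) and $u(x)\ge(1-\varepsilon)\mathrm{OPT}-\delta$ in time polynomial in $1/\varepsilon$, $\log(1/\delta)$ and the logarithm of the input length.

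*Proof:* Feige and Kilian [18] proved that every language in EXP has a refereed game of the following kind (see also [19]). A randomized polynomial-time referee exchanges $k$ rounds of private questions and answers with two opposing players, where $k$ is polynomial. Under optimal play, the first player wins with probability at least $2/3$ on members of the language and at most $1/3$ on other inputs.

We write the sequence form [20] of this game as a network. A *view* is a player's list of questions and answers so far. For complete views $\mu,\nu$ of the two players, let $P_{\mu\nu}$ be the probability that the referee, given those answers, asks those questions and declares the first player the winner. Each task below runs at a level in $[0,1]$, and quantities are per unit level.

- Each view $\mu$ of the first player is a task. The empty view consumes one unit of a resource with supply 1. The view that extends $\mu$ by question $b$ and answer $a$ consumes one unit of resource $(\mu,b)$.
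- An incomplete view $\mu$ produces one unit of each resource $(\mu,b)$. A complete view $\mu$ produces $P_{\mu\nu}$ units of resource $\nu$, for each complete view $\nu$ of the second player.
- For each incomplete view $\nu$ of the second player and each question $b$, a task consumes one unit of resource $\nu ba$ for every answer $a$, and produces one unit of resource $\nu$.
- A final task consumes one unit of the second player's empty view and earns utility 1.

All other supplies and utilities are zero. Feasible levels of the first player's tasks are dominated by the realization probabilities of a strategy, and every strategy gives feasible levels. Given a strategy, the remaining tasks evaluate the second player's best reply, by summing over questions and minimizing over answers. Hence OPT is the value of the game.

The network has $m=2k+2$ stages, and $\log n$ is polynomial. Take $\varepsilon=1/(100m)$ and $\delta=(2n)^{-m}/100$. Given $x$ as in the statement, replace each level $t$ at stage $l$ by $\max\{0,\ t(1+2\varepsilon)^{-l}-(2n)^l\delta\}$. All input coefficients equal 1, all output coefficients are at most 1, and $\delta+n(2n)^{l-1}\delta\le(2n)^l\delta$. So Theorem 1(a) makes the new levels feasible. It follows that $|u(x)-\mathrm{OPT}|<1/10$, which decides membership.

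Each bit of the instance can be computed in polynomial space. The parallel running time is polynomial in the length of the original input, so the algorithm can be simulated in polynomial space [21]. Thus EXP ⊆ PSPACE. ∎

## VI. CONCLUSION

Bounded concave allocation problems with complements, production and cycles can be solved under total asynchronism, to relative error $O(\varepsilon)$ and additive error $O(\delta)$ in constraints and utility. Each arc carries $O(\varepsilon^{-3}\log^5(n/\varepsilon\delta))$ messages, and a silent part of the network does not prevent the rest from optimizing around it.

The result concerns communication. It assumes exact local optimization and real-valued quotes, and its constants are too large for direct use. It gives no polylogarithmic bound on elapsed time. The auction does not detect its own termination or reclaim flows held by stopped tasks. The best dependence on $\varepsilon$ is not determined here.

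## REFERENCES

[1] A. K. Bangla and D. A. Castañón, "Auction algorithm for nonlinear resource allocation problems," *Proc. IEEE CDC*, 2010.

[2] A. K. Bangla and D. A. Castañón, "Asynchronous auction for distributed nonlinear resource allocation," *Proc. IEEE CDC-ECC*, 2011.

[3] B. O. Koopman, "The optimum distribution of effort," *Oper. Res.*, vol. 1, 1953.

[4] H. Luss and S. K. Gupta, "Allocation of effort resources among competing activities," *Oper. Res.*, vol. 23, 1975.

[5] L. A. Végh, "Concave generalized flows with applications to market equilibria," arXiv:1109.3893.

[6] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice-Hall, 1989.

[7] M. Luby and N. Nisan, "A parallel approximation algorithm for positive linear programming," *Proc. STOC*, 1993.

[8] N. E. Young, "Nearly linear-work algorithms for mixed packing/covering and facility-location linear programs," arXiv:1407.3015.

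[9] F. Kuhn, T. Moscibroda, and R. Wattenhofer, "The price of being near-sighted," *Proc. SODA*, 2006.

[10] B. Awerbuch and R. Khandekar, "Stateless distributed gradient descent for positive linear programs," *SIAM J. Comput.*, vol. 38, 2009.

[11] M. W. Mahoney, S. Rao, D. Wang, and P. Zhang, "Approximating the solution to mixed packing and covering LPs in parallel $\tilde O(\epsilon^{-3})$ time," *Proc. ICALP*, 2016.

[12] B. Awerbuch, "Complexity of network synchronization," *J. ACM*, vol. 32, 1985.

[13] Y. K. Cheung and R. Cole, "Amortized analysis of asynchronous price dynamics," *Proc. ESA*, 2018.

[14] S. Bhattacharya, P. Kiss, and T. Saranurak, "Dynamic algorithms for packing-covering LPs via multiplicative weight updates," arXiv:2207.07519.

[15] K. Mishchenko, F. Bach, M. Even, and B. Woodworth, "Asynchronous SGD beats minibatch SGD under arbitrary delays," *Proc. NeurIPS*, 2022.

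[16] A. Othman, D. M. Pennock, D. M. Reeves, and T. Sandholm, "A practical liquidity-sensitive automated market maker," *ACM Trans. Econ. Comput.*, vol. 1, 2013.

[17] J. Abernethy, R. Frongillo, X. Li, and J. Wortman Vaughan, "A general volume-parameterized market making framework," *Proc. ACM EC*, 2014.

[18] U. Feige and J. Kilian, "Making games short," *Proc. STOC*, 1997.

[19] G. Gutoski and X. Wu, "Parallel approximation of min-max problems," arXiv:1011.2787.

[20] D. Koller, N. Megiddo, and B. von Stengel, "Fast algorithms for finding randomized strategies in game trees," *Proc. STOC*, 1994.

[21] A. Borodin, "On relating time and space to size and depth," *SIAM J. Comput.*, vol. 6, 1977.
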